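# One Bias Term Makes the Learning Gap Infinite Under Partial Observability: An Analysis of the Set Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Gözel (2026) solved an actor-critic learner in a partially observed linear-quadratic problem and found that it stops at a policy 35% worse than the best one it can represent. That actor has a gain but no bias term. We ask whether the learner still stops there when it has one, as most implemented actors do.

It does not. The fixed point is unstable, and under the expected update any nonzero initial bias sends the cost to infinity. This happens although the control loop stays stable and the critic is solved exactly, on-policy, over all functions of the observation. At small sampling periods it happens for every fixed bootstrap parameter $\lambda<1$.

Memory strengthens the instability. At high gain its rate is proportional to $e^{2\mathcal I}-1$, where $\mathcal I$ is the mutual information between the critic's observation window and the hidden state. With one-step bootstrapping, mild discounting and fast sampling, no frame stack of fixed length has a stable rest point of bounded variance.

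## 1 Introduction

A feedback policy decides how hard to push back against a deviation, and it decides where to hold the system. We call the first choice the *gain* and the second the *set point*.

Gözel (2026) studies the first choice. An agent observes a coordinate $v$ that is driven by a hidden coordinate $z$, and it learns a policy $u=-kv$. Its aliased critic moves the gain from the class optimum $1.649$ to a fixed point at $24.79$. The resulting excess cost is called the *learning gap*.

In that policy class the set point is fixed at zero. Allowing $u=b-kv$ looks harmless: the problem is symmetric, $b=0$ is optimal at every gain, and the true cost is a convex parabola in $b$. Symmetry does make $b=0$ a rest point, but it does not make it stable.

**Why the set point moves.** Holding $v$ at a positive level takes a steady positive action, and the agent pays for it. Suppose it tries one extra unit of action. Then $v$ rises, and feedback removes some action over the following steps. In truth it removes less than one unit, so the extra push is a loss.

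The critic sees that deviations of $v$ persist, because most of them come from the slow hidden state. It expects this one to persist too. At the default fixed point it predicts that one unit of action now will save about $2.8$ units later. The actor therefore pushes harder in order to push less. This raises the set point, and with it the incentive to repeat the mistake.

**Contributions.**

- *The fixed point is unstable* (§3). We compute the update of the bias exactly and give an instability test valid at finite sampling period.
- *Where learning goes instead* (§4). The cost grows linearly in training time under the ordinary gradient and exponentially under the natural gradient.
- *An information law* (§5.1). The high-gain instability has a closed form that is independent of $\lambda<1$ and increases with the critic's memory.
- *Frame stacks have no stable rest point* (§5.2). This holds under the conditions in the abstract, with no assumption on where the rest points lie.

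All statements concern expected updates, and we report no experiments. Section 6 sets out the scope.

## 2 Setting: the same problem with an affine actor

### 2.1 Environment

The system is that of Gözel (2026):
$$
dv=(z+u)\,dt,\qquad dz=(-\gamma z-cv)\,dt+\sqrt{2\Theta\gamma c}\,dW .
$$
Actions are held for a period $h$. The stage cost is $\ell_n=h(qv_n^2+ru_n^2)$ and the discount factor is $\beta=e^{-\rho h}$. All parameters are positive. The *default instance* has $c=0.3$, $\gamma=\Theta=q=r=1$, $h=\rho=0.05$ and exploration variance $s=0.09$.

**Notation.** Put $C=\Theta c$ and $D=c/\gamma$. Holding the mean of $v$ at $m$ requires mean action $Dm$. Exact sampling gives
$$
(v_{n+1},z_{n+1})^\top=F(v_n,z_n)^\top+Gu_n+(\xi^v_n,\xi^z_n)^\top ,
$$
with $F$ stable and $\xi_n$ i.i.d. Gaussian. Write $g=G_1=h+O(h^3)$ and $\tau=F_{22}-F_{12}G_2/g$. We assume $g>0$, which holds for small $h$ and at the default instance. The lag operator is $L$.

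### 2.2 Learning algorithm

The agent sees the last $N$ observations, $\phi_n=(v_n,\dots,v_{n-N+1})^\top$, and plays
$$
u_n=b-\mathbf k^\top\phi_n+\eta_n,\qquad \eta_n\sim\mathcal N(0,s)\ \text{i.i.d.}
$$
Let $K(x)=\sum_{i=0}^{N-1}k_ix^i$ and call $k=K(1)$ the total gain. The original learner has $N=1$ and $b=0$.

Eliminating $z$ gives, for the centred variables,
$$
\begin{aligned}
\Pi(L)v_{n+1}&=g(1-\tau L)\eta_n+(1-F_{22}L)\xi^v_n+F_{12}\xi^z_{n-1},\\
\Pi(x)&=\det(I-xF)+gx(1-\tau x)K(x).
\end{aligned}\tag{1}
$$
We consider only *stabilizing* policies, for which $\Pi$ has no zero in the closed unit disc. All expectations are stationary. Since $\Pi(0)=1$ and $\Pi(1)=\det(I-F)(1+k/D)$, stability forces $k>-D$.

The bias changes only the means. The set point $m=\mathbb Ev$ and the deployed cost rate $J$, measured with exploration off, satisfy
$$
m=\frac{b}{k+D},\qquad J(\mathbf k,b)=J(\mathbf k,0)+(q+rD^2)m^2 .\tag{2}
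$$

For $\lambda\in[0,1]$ the advantage estimate is
$$
\delta^\lambda=\sum_{j\ge0}(\beta\lambda)^j\bigl[\ell_j+\beta V(\phi_{j+1})-V(\phi_j)\bigr].
$$
The critic is the TD($\lambda$) fixed point over *all* square-integrable functions, defined by $\mathbb E[\delta^\lambda\mid\phi_0]=0$. The actor's signal is $\mathcal G(\phi_0)=\mathbb E[\eta_0\delta^\lambda\mid\phi_0]/s$. The expected score-function update, in a convenient unit of training time, is
$$
\dot b=-\mathbb E[\mathcal G]/2h,\qquad \dot{\mathbf k}=\mathbb E[\phi_0\,\mathcal G]/2h .
$$

## 3 The aliased critic and its consequence for the set point

### 3.1 The actor's expected update

**Proposition 1 (Expected update, exact at every $h$).** *The critic is unique and is a quadratic polynomial. There are a scalar $A(\mathbf k)$ and a vector $B(\mathbf k)$, independent of $b$, with $\mathcal G(\phi)=2h[Am-B^\top(\phi-m\mathbf 1)]$. Hence, with $\Gamma=\operatorname{Cov}\phi_0$,*
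$$
\dot b=-Am,\qquad \dot{\mathbf k}=Am^2\mathbf 1-\Gamma B .\tag{3}
$$
*For $N=1$, let $\alpha_j=\operatorname{Corr}(v_0,v_j)$, $y_j=\mathbb E[\eta_0v_j]/s$ and $w_j=\beta^j\lambda^{j-1}$. Then*
$$
\begin{gathered}
A=rD+(q-rDk)R_1,\qquad B=rk-(q+rk^2)R_2,\\
R_n=\frac{\sum_{j\ge1}w_jy_j\alpha_j^{\,n-1}}{1-(1-\lambda)\sum_{j\ge1}w_j\alpha_j^{\,n}} .
\end{gathered}\tag{4}
$$

Proofs are in the appendices. For $N=1$, the quantity $2h\Gamma B$ is Gözel's expected gain update. The new object is $A$.

The rest points of (3) are the solutions of $B=0$ and $Am=0$. At a rest point with $b=0$, the bias direction is an eigenvector of the Jacobian, with eigenvalue $-A/(k+D)$. **The rest point is therefore unstable whenever $A<0$.**

The product $kR_1$ is the predicted saving described in §1. By (1), the numerator of $R_1$ equals $g\beta(1-\tau\beta\lambda)/\Pi(\beta\lambda)$. It is positive, because $g(1-\tau)=\det(I-F)/D>0$.

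Two safe cases follow. At $\lambda=1$ we have $1-kR_1=\det(I-\beta F)/\Pi(\beta)>0$, so $A>0$: Monte Carlo returns always restore the set point. At any $\lambda$, $A>0$ when $k\le q/(rD)$. This covers the gain $2.20$ that Gözel reports for $\lambda=0.99$.

### 3.2 An explicit test

**Theorem 1 (Instability at finite $h$).** *Let $N=1$ and $\lambda=0$. If $k>0$, $B(k)=0$ and*
$$
k>\frac{2q}{rD}+\frac{q}{rk}+\frac{1-\beta}{\beta g},
$$
*then $A(k)<0$.*

At the default instance the inequality holds for every $k\ge6.9$, so the fixed point at $24.79$ is unstable by a wide margin. Solving $B=0$ there gives $\alpha_1\approx0.557$, $kR_1\approx2.78$ and $A\approx-0.42$.

Learning the critic at a finite rate does not help.

**Corollary 1 (Every ratio of step sizes).** *For any $N$ and $\lambda$, let a quadratic critic follow its expected TD($\lambda$) update while the actor uses the current critic. A rest point with $b=0$ and $A<0$ is linearly unstable for the joint dynamics, at every pair of positive step sizes.*

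## 4 Where learning goes instead

An unstable fixed point might hand the learner to another one nearby. The next result rules this out. Take $N=1$ and consider the following condition.

> **(H)** There is $k_{\rm eq}>0$ such that all gains in $[0,k_{\rm eq}]$ are stabilizing, $B<0$ on $[0,k_{\rm eq})$, $B(k_{\rm eq})=0$, and $A(k_{\rm eq})<0$.

We also consider the *natural gradient*, which moves the mean action at each observation with velocity $-\mathcal G(v)/2h$. Since $\mathcal G$ is affine, this is also the update of a completely unrestricted actor started at an affine policy.

**Theorem 2 (Divergence).** *Assume (H). Start from any $k(0)\in[0,k_{\rm eq}]$ and any $b(0)\ne0$. The gain stays in $[0,k_{\rm eq}]$ for all time, and the cost diverges as follows.*

1. *Under (3), the gain converges to a zero $k_c\in(0,k_{\rm eq})$ of $A$, and*
$$
\frac{J(t)}t\to\frac{2(q+rD^2)\,\Gamma(k_c)\,|B(k_c)|}{k_c+D}>0 .
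$$
2. *Under the natural gradient, $k(t)\to k_{\rm eq}$ and $t^{-1}\log J(t)\to 2|A(k_{\rm eq})|/(k_{\rm eq}+D)$.*

At the default instance with $\lambda=0$, Gözel locates the first zero of $B$ numerically at $24.79$. Given that value, Theorem 1 supplies (H). The next theorem needs no numerical input.

**Theorem 3 (Every $\lambda<1$).** *Suppose $\rho^2<4q/r$ and fix $\lambda\in[0,1)$. Then (H) holds for all sufficiently small $h$. Moreover $k_{\rm eq}$ is of order $1/h$, and*
$$
k_c=\rho+\frac{q\gamma}{rc}+O(h).
$$

A run of (3) with a small initial bias thus has two phases. By continuous dependence on initial conditions, the gain first climbs almost to $k_{\rm eq}$. The set point then escapes, and the gain falls back to order one.

The *implied gain*, meaning the regression of $-u$ on $v$ through the origin at deployment, falls further:
$$
-\frac{\mathbb E[uv]}{\mathbb E[v^2]}=\frac{k\operatorname{Var}v-Dm^2}{\operatorname{Var}v+m^2}\longrightarrow-D .
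$$
The limit is $-0.3$ at the default instance.

Gözel reports an unexplained pattern in several deep runs at $\lambda=0.9$. The implied gain climbs and then collapses to about zero, while the cost exceeds the predicted ceiling. Theorem 2 produces this sequence. We offer it as a candidate explanation, which can be tested by checking whether the mean of $v$ leaves zero in those runs.

## 5 Does memory help?

### 5.1 The information law

One might expect the error to shrink as the critic's input reveals more about $z$. At high gain it grows.

**Theorem 4 (Information law).** *Fix $N$ and $\lambda\in[0,1)$. Let $h\to0$ along stabilizing policies such that $1-x+hxK(x)$ converges to a polynomial $P_0$ with no zero in the closed unit disc. Then*
$$
\lim A=-rD\,S,\qquad\text{where}\qquad 1+S=\lim\frac{\operatorname{Var}z_0}{\operatorname{Var}(z_0\mid\phi_0)}\in(1,\infty).
$$
*If the policy uses only the latest frame and $hk\to\kappa\in(0,2)$, then*
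$$
S=\frac Cs\Bigl(\frac{2-\kappa}{\kappa}+N-1\Bigr).\tag{5}
$$

For Gaussian variables, $1+S=e^{2\mathcal I}$, where $\mathcal I$ is the limiting mutual information between $z_0$ and $\phi_0$. The parameter $\lambda$ cancels exactly. Each extra frame given to the critic adds $C/s$ to $S$.

The reason is that the window contains observations but not actions. The critic reads the effect of an exploratory push as evidence about $z$. A longer window retains that false evidence for longer.

### 5.2 No stable rest point

An actor with memory might avoid high gain altogether, for instance by using differences of frames to cancel $z$. The next theorem covers all such policies.

**Theorem 5 (All rest points).** *Suppose $\rho^2<4q/r$ and $\lambda=0$. For every $N$ and every $M<\infty$ there is $h_0>0$ with the following property. If $h<h_0$, every stabilizing $\mathbf k$ with $B(\mathbf k)=0$ and stationary training variance $\operatorname{Var}v\le M$ has $A(\mathbf k)<0$. Consequently every rest point of (3) with $\operatorname{Var}v\le M$ has $b=0$ and is linearly unstable.*

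The proof treats a rest point as the optimal controller of the autoregression that the critic implicitly fits. Optimality gives a polynomial identity, and stationarity of the true process restricts which autoregressions can occur. Together they exclude $A\ge0$.

The discount condition reads $0.0025<4$ at the default instance, and it cannot be dropped. For $N=1$ and bounded $k\ge0$, estimate (8) below gives $B\to rk-(q+rk^2)/\rho$. If $\rho^2>4q/r$, this changes sign at a gain below $\rho$, where $A>0$. The continuous-time claim in Proposition 2 of Gözel (2026) needs the same condition.

## 6 Limitations

We analyse averaged dynamics and prove nothing about stochastic iterates, clipping or neural parameterizations. The link to the deep runs remains a hypothesis.

Theorems 3 and 5 give no explicit threshold on $h$. In particular, they do not certify $h=0.05$ for $\lambda=0.9$ or for $N=32$. The limits hold $N$ and $\lambda$ fixed, so the window and the bootstrap horizon become short compared with $1/\gamma$. Windows containing past actions are not covered.

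Global divergence is proved for $N=1$. For larger $N$ we prove local instability only.

## 7 Related work

The model, the gain update and its high-gain scaling limit are due to Gözel (2026). Singh, Jaakkola and Jordan (1994) showed that TD(0) on observations evaluates an averaged Markov model, which is our starting point in Appendix D.

In finite problems, Perkins and Pendrith (2002) proved that fixed points exist under continuous action selection, and Gordon (2001) proved that SARSA(0) weights converge to a bounded region. Pendrith and McGarity (1998) showed that bootstrapping can displace the best representable policy. Young and Sutton (2020) gave examples of convergence to the worst one. Cayci, He and Srikant (2024) bound the aliasing error of natural actor-critic. Costs are bounded in all of these settings.

Fairbank and Alonso (2012) construct divergence using greedy policies and a restricted critic. With the full state observed, policy gradient and actor-critic converge on linear-quadratic problems (Fazel et al., 2018; Na and Lee, 2026). We know of no earlier proof that aliasing alone drives the cost to infinity along uniformly stabilizing policies, and of no counterpart to Theorems 4 and 5.

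Several ideas have precedents in other fields. Integral control fails when the model's steady-state gain has the wrong sign (Morari, 1985), and the learned bias here acts as an integrator. Unmodelled dynamics can destabilize adaptive controllers (Rohrs et al., 1985), though there the loop itself loses stability. Hommes and Zhu (2014) study economic agents who fit a mean and one autocorrelation. Ortega et al. (2021) discuss models that mistake their own actions for evidence. Identity (10) is the discounted discrete-time form of the return-difference identity of Kalman (1964).

## 8 Conclusion

The finite learning gap in this model depends on fixing the set point in advance. Once the set point is learned, the persistence that inflates the gain also reverses the restoring force on the bias, and the cost grows without bound. A fixed stack of observations strengthens the reversal at high gain. The set point is worth monitoring separately during training, since a check of closed-loop stability will not detect this failure.

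## References

- Brockwell, P. and Davis, R. (1991). *Time Series: Theory and Methods*. Springer.
- Cayci, S., He, N. and Srikant, R. (2024). Finite-time analysis of natural actor-critic for POMDPs. *SIAM J. Math. Data Sci.*
- Fairbank, M. and Alonso, E. (2012). The divergence of reinforcement learning algorithms with value-iteration and function approximation. arXiv:1107.4606.
- Fazel, M., Ge, R., Kakade, S. and Mesbahi, M. (2018). Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*.
- Gordon, G. (2001). Reinforcement learning with function approximation converges to a region. *NIPS 13*.
- Gözel, I. (2026). Learning suffers more than the policy class under partial observability: a closed-form analysis. arXiv:2608.07228.
- Hommes, C. and Zhu, M. (2014). Behavioral learning equilibria. *J. Econ. Theory* 150.
- Kalman, R. (1964). When is a linear control system optimal? *J. Basic Eng.* 86.
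- Morari, M. (1985). Robust stability of systems with integral control. *IEEE Trans. Autom. Control* 30.
- Na, H. and Lee, D. (2026). Geometric convergence of a single-loop actor-critic iteration for discrete-time LQR. arXiv:2612.43293.
- Ortega, P. et al. (2021). Shaking the foundations: delusions in sequence models for interaction and control. arXiv:2110.10819.
- Pendrith, M. and McGarity, M. (1998). An analysis of direct reinforcement learning in non-Markovian domains. *ICML*.
- Perkins, T. and Pendrith, M. (2002). On the existence of fixed points for Q-learning and Sarsa in partially observable domains. *ICML*.
- Rohrs, C., Valavani, L., Athans, M. and Stein, G. (1985). Robustness of continuous-time adaptive control algorithms in the presence of unmodeled dynamics. *IEEE Trans. Autom. Control* 30.
- Singh, S., Jaakkola, T. and Jordan, M. (1994). Learning without state-estimation in partially observable Markovian decision processes. *ICML*.
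- Young, K. and Sutton, R. (2020). Understanding the pathologies of approximate policy evaluation when combined with greedification in reinforcement learning. arXiv:2010.15268.

## Appendix A. Proofs at fixed sampling period

### A.1 Proof of Proposition 1

Rearranging the advantage gives
$$
\delta^\lambda=\sum_{j\ge0}(\beta\lambda)^j\ell_j-V(\phi_0)+(1-\lambda)\sum_{j\ge1}w_jV(\phi_j).
$$
Since $1-(1-\lambda)\sum_jw_j=(1-\beta)/(1-\beta\lambda)>0$, the critic equation is a contraction in $L^2$. Gaussian conditioning preserves polynomials of degree at most two, so the unique solution is quadratic.

Write tildes for centred variables. Then
$$
\ell_n/h=(q+rD^2)m^2+2m(q\tilde v_n+rD\tilde u_n)+(q\tilde v_n^2+r\tilde u_n^2).
$$
Both $V$ and $\mathcal G$ depend linearly on the cost, so we treat the three terms separately. Recall that $\eta_0$ is independent of $\phi_0$.

The constant contributes nothing. The cost $q\tilde v_n+rD\tilde u_n$ has a linear critic and a linear advantage, so its signal is a constant. **We define $A$ to be this constant.** The last term has an even quadratic advantage. By Gaussian integration by parts in $\eta_0$, its signal is linear in $\tilde\phi_0$, and we write it as $-2B^\top\tilde\phi_0$. This proves (3).

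For $N=1$ and $n\in\{1,2\}$, consider the cost $X_j=\tilde v_j^n-\mathbb E\tilde v^n$ and the critic $tX_0$. The advantage is
$$
(1-t)X_0+t'\sum_{j\ge1}w_jX_j,\qquad t'=\lambda+(1-\lambda)t .
$$
Since $\mathbb E[X_j\mid v_0]=\alpha_j^nX_0$, the critic equation gives $1/t'=1-(1-\lambda)\sum_jw_j\alpha_j^n$. Also $\mathbb E[\eta_0X_j\mid v_0]/s=ny_j(\alpha_j\tilde v_0)^{n-1}$. The signal is therefore $nR_n\tilde v_0^{\,n-1}$.

The remaining cost terms are $rD\eta_j$, $-2rk\tilde v_j\eta_j$ and $r(\eta_j^2-s)$. They have zero critic, and their signals are $rD$, $-2rk\tilde v_0$ and $0$. Collecting terms gives (4). ∎

### A.2 Proof of Theorem 1

Write $\alpha=\alpha_1$. At $\lambda=0$,
$$
R_1=\frac{\beta g}{1-\beta\alpha},\qquad R_2=\frac{\beta g\alpha}{1-\beta\alpha^2}.
$$
The equation $B=0$ gives $1/R_2=k+q/(rk)$, so $0<\alpha\le1$. Then
$$
\frac1{R_2}-\frac2{R_1}=\frac{(1-\alpha)^2-(1-\beta)\alpha^2}{\beta g\alpha}\ge-\frac{1-\beta}{\beta g}.
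$$
Hence
$$
\frac{A}{rDR_1}=\frac1{R_1}+\frac q{rD}-k\le\frac12\Bigl(\frac{q}{rk}+\frac{1-\beta}{\beta g}+\frac{2q}{rD}-k\Bigr)<0 .\qquad∎
$$

### A.3 Proof of Corollary 1

Let $\theta$ be the critic's linear coefficients, with expected update $\mathbb E[\phi_0\delta^\lambda]$. Reflecting all signals negates $(b,\theta)$ and fixes the other parameters. The Jacobian therefore has a separate $(b,\theta)$ block $-\Lambda\mathcal M$, where $\Lambda$ is the positive diagonal matrix of step sizes.

The $\theta\theta$ block of $\mathcal M$ is $\mathbb E[\phi_0(\phi_0-(1-\lambda)\sum_jw_j\phi_j)^\top]$. Its symmetric part is positive definite by Cauchy–Schwarz, so its determinant is positive. Its Schur complement is the derivative of $\mathbb E\mathcal G$ in $b$ with the critic solved, namely $2hA/(k+D)<0$. Thus $\det(\Lambda\mathcal M)<0$, and $\Lambda\mathcal M$ has a negative real eigenvalue. ∎

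### A.4 Proof of Theorem 2

Put $f=-\Gamma B$. It is positive on $[0,k_{\rm eq})$ and zero at $k_{\rm eq}$. The system is
$$
\dot b=-\frac{A(k)\,b}{k+D},\qquad \dot k=\frac{A(k)\,b^2}{(k+D)^2}+f(k).
$$
The sums in (4) are resolvents, so $A$ and $f$ are rational in $k$, with no poles at stabilizing gains.

The bias never vanishes. Since $A(0)>0$ (§3.1) and $A(k_{\rm eq})<0$, the field points inward on both edges of the strip $0\le k\le k_{\rm eq}$. For $W=b^2+(k+D)^2$ the terms containing $A$ cancel:
$$
\dot W=2(k+D)f(k)\ge0 .\tag{6}
$$
This derivative is bounded, so the solution exists for all time.

Suppose $W$ were bounded. By LaSalle's principle, the trajectory would approach an invariant subset of the line $k=k_{\rm eq}$. The only such subset is the point $b=0$. But $|b|$ increases near that point, a contradiction. Hence $|b|\to\infty$.

If $k$ did not converge, it would cross some level $k'$ with $A(k')\neq0$ in both directions at arbitrarily late times. For large $|b|$, however, $\dot k$ has the sign of $A(k')$ on that level. So $k\to k_c$. We must have $A(k_c)=0$, since otherwise $\dot k\to\pm\infty$. In particular $0<k_c<k_{\rm eq}$. Now (6) gives $b^2/t\to2(k_c+D)f(k_c)$, and (2) gives the first claim.

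Under the natural gradient, $\dot b-\dot kv=-Am+B(v-m)$ for all $v$. Using $b=(k+D)m$, this becomes
$$
\dot k=-B,\qquad \dot m=-\frac{Am}{k+D}.
$$
The second claim follows from (H) and (2). ∎

## Appendix B. Uniform estimates

From here on all variables are centred, $\|\cdot\|$ is the $L^2$ norm, and $h$ is small. Constants in $O(\cdot)$ and $\lesssim$ may depend on the fixed parameters and on $N$, but not on $h$ or the policy. Define $P(x)=1-x+gxK(x)$.

**Lemma 1.** *Uniformly over stabilizing policies:*

**(a)** *The coefficients of $P$ are bounded. Every limit of $P$ as $h\to0$ has no zero in the open unit disc.*

**(b)** *We have $\|z\|=\sqrt C+o(1)+O(\|v\|)$ and $\|z_1-z_0\|\lesssim\sqrt h\,(1+\|v\|)$. In $L^2$,*
$$
P(L)v_{n+1}=h(z_n+\eta_n)+O\bigl(h^{3/2}(1+\|v\|)\bigr).\tag{7}
$$

**(c)** $\|v\|^2\gtrsim\dfrac1{(k+D)(1+|k|)}\gtrsim\dfrac1{(1+|k|)^2}$.

*Proof.* Exact sampling gives
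$$
F=I+h\begin{pmatrix}0&1\\-c&-\gamma\end{pmatrix}+O(h^2),\qquad G_2=O(h^2),\qquad \tau=1-\gamma h+O(h^2),
$$
together with $\|\xi^v\|^2=O(h^3)$ and $\|\xi^z\|^2=2\gamma Ch+O(h^2)$.

(a) The polynomial $\Pi$ has degree at most $N+1$, constant term $1$ and no zero in the disc. Its coefficients are therefore bounded. By (1), so are those of $gK$, and $\Pi=(1-x)P+O(h)$. Hurwitz's theorem gives the claim about limits.

(b) We have $z_{n+1}=F_{22}z_n+\xi^z_n+O(h\|v\|+h^2)$. Thus $z$ lies within $O(\|v\|+h)$ of the autoregression driven by $\xi^z$ alone, whose variance tends to $C$. This gives the first two claims. Equation (7) follows from
$$
P(L)v_{n+1}=(F_{11}-1)v_n+F_{12}z_n+g\eta_n+\xi_n^v .
$$

(c) At frequencies $|\omega|\le h$, the right side of the recursion in (1) has spectral density $\gtrsim h^3$. Indeed $\eta$ is independent of $\xi$, the $\xi^z$ term has amplitude of order $h^{3/2}$, and the $\xi^v$ term has amplitude $O(h^{5/2})$.

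Also $\Pi(1)\lesssim h^2(k+D)$, and $|\Pi'(x)|\lesssim h(1+|k|)$ for $|x-1|\le h$. Put $\vartheta=(k+D)/((1+D)(1+|k|))\le1$. Then $|\Pi(e^{i\omega})|\lesssim h^2(k+D)$ for $|\omega|\le\vartheta h$. Integrating the spectral density of $v$ over this band gives $\|v\|^2\gtrsim\vartheta/(k+D)^2$. ∎

## Appendix C. The high-gain limit

### C.1 Proof of Theorem 4

**Step 1: the limiting process.** Write $P_0=\sum_{l=0}^Np_lx^l$ and $\kappa=P_0(1)>0$. Since $P\to P_0$, the coefficients of $1/P$ decay geometrically, uniformly in $h$. Lemma 1(b) gives $\|v\|\lesssim h(1+\|v\|)$, so $\|v\|=O(h)$. It then shows that the covariances of $(v_n/h,z_n,\eta_n)$ converge to those of $(\bar v_n,\zeta,\eta_n)$, where
$$
\bar v_n=\zeta/\kappa+e_n,\qquad P_0(L)e_{n+1}=\eta_n,
$$
and $\zeta\sim\mathcal N(0,C)$ is independent of $\eta$.

Let $\Sigma_n$ be the covariance matrix of $n$ consecutive values of $e$. Gaussian conditioning gives
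$$
S=C\kappa^{-2}\,\mathbf 1^\top\Sigma_N^{-1}\mathbf 1>0 .
$$
Let $\mathbf p=(p_0,\dots,p_N)^\top$. Conditioning the newest value of $e$ on the others gives $\Sigma_{N+1}^{-1}=\mathbf p\mathbf p^\top/s+(0\oplus\Sigma_N^{-1})$. Hence $\mathbf a=\Sigma_{N+1}^{-1}\mathbf 1$ has first entry $\kappa/s$ and sum $\kappa^2(S/C+1/s)$. Its last entry is also $\kappa/s$, because $\Sigma_{N+1}$ is symmetric Toeplitz.

The value of the sum shows that each further frame adds $C/s$ to $S$. For a memoryless policy $\Sigma_1=s/(\kappa(2-\kappa))$, which gives (5).

**Step 2: the critic equations.** Recall that $A$ is the signal for the cost $qv_n+rDu_n$. In the limit $\beta=1$, and this cost equals $rD(\bar v_{n+1}-\bar v_n-\zeta)$. The TD error of a linear critic is therefore $-rD(\zeta+Y_n)$, where
$$
Y_n=\sum_{i=0}^{N-1}\psi_i(e_{n+1-i}-e_{n-i})
$$
and $\psi$ is an invertible affine function of the critic's coefficients on $\phi/h$. For $i\ge-1$ define
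$$
t_i=\mathbb E[e_{-i}Y_0],\qquad d_i=\mathbb E[\bar v_{-i}(\zeta+Y_0)]=t_i+C/\kappa,\qquad T_i=\sum_{j\ge0}\lambda^jd_{i+j}.
$$
The critic equations are $T_0=\dots=T_{N-1}=0$. Since $d_i=T_i-\lambda T_{i+1}$, they give $d_0=\dots=d_{N-2}=0$.

**Step 3: the two boundary values.** A scalar stationary Gaussian process is reversible. So $\sum_lp_le_{n+l}$ is orthogonal to $e_{n+1},e_{n+2},\dots$. It follows that $\sum_lp_ld_{i-l}=C$ for $i\ge N$. Multiply by $\lambda^{i-N+1}$, sum over $i\ge N$, and use Step 2:
$$
P_0(\lambda)T_{N-1}-d_{N-1}=\frac{C\lambda}{1-\lambda},\qquad\text{so}\qquad d_{N-1}=-\frac{C\lambda}{1-\lambda}.
$$
The coefficients of $Y_0$ on $e_1,\dots,e_{1-N}$ sum to zero. Equivalently, $\mathbf a^\top(t_{-1},\dots,t_{N-1})^\top=0$. By Step 1 this reads
$$
\frac\kappa s(d_{-1}+d_{N-1})=\kappa\Bigl(S+\frac Cs\Bigr),\qquad\text{so}\qquad d_{-1}=sS+\frac C{1-\lambda}.
$$

The same calculation with $C=0$ treats the homogeneous system. It gives $t_{-1}=\dots=t_{N-1}=0$, hence $Y_0=0$ and $\psi=0$. The limiting critic system is thus nonsingular. Because $\lambda<1$, all weighted sums of covariances converge by domination. The finite-$h$ critic and the value of $A$ therefore converge to their limiting counterparts.

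**Step 4: the signal.** By stationarity,
$$
\mathbb E[\eta_0Y_j]=\mathbb E[\eta_{-j}Y_0]=\sum_lp_ld_{j+l-1}-C .
$$
Hence
$$
\sum_{j\ge0}\lambda^j\mathbb E[\eta_0Y_j]=\sum_lp_lT_{l-1}-\frac C{1-\lambda}=d_{-1}-\frac C{1-\lambda}=sS .
$$
Multiplying by $-rD/s$ gives $\lim A=-rDS$. ∎

### C.2 Proof of Theorem 3

**Stability.** Fix $\kappa_1\in(0,2)$. For $0\le k\le\kappa_1/h$ and small $h$, we have $\Pi(1)>0$ and $\Pi(-1)=4-2hk+O(h)>0$. The coefficient of $x^2$ in $\Pi$ is $e^{-\gamma h}-gk\tau\in(-1,1)$. By the Jury test, all these gains are stabilizing.

**The upper end.** At $k=\kappa_1/h$, put $a=1-\kappa_1$ and $p=S/(1+S)$. Step 1 of C.1 gives $y_j/h\to a^{j-1}$ and $\alpha_j\to p+(1-p)a^j$, with $|y_j|\le\|v\|/\sqrt s=O(h)$.

As $\kappa_1\to2$, equation (5) gives $p\to0$. The limiting numerator of $R_2/h$ then tends to $-1/(1-\lambda)$, while the denominator of $R_2$ is always positive. Fix $\kappa_1$ close enough to $2$. Then $R_2<0$, and so $B(\kappa_1/h)>0$, for small $h$.

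**Low gains.** Let $k\ge0$ and let $\varepsilon=h(1+k)$ be small. The closed-loop matrix is $I+O(\varepsilon)$, so $|y_j/h-1|\le(1+O(\varepsilon))^j-1$. By Lemma 1(b) and (c),
$$
\|v_1-v_0\|\lesssim hk\|v\|+h(1+\|v\|)\lesssim\varepsilon\|v\| .
$$
Thus $1-\alpha_j=\|v_j-v_0\|^2/(2\|v\|^2)\lesssim j^2\varepsilon^2$. In (4), the numerator of $R_n$ is $h(1+O(\varepsilon))/(1-\lambda)$ and the denominator is $\rho h/(1-\lambda)+O(\varepsilon^2)$. Therefore
$$
R_n>0,\qquad 1/R_n=\rho+O\bigl(\varepsilon(1+k)\bigr),\qquad n=1,2.\tag{8}
$$
The condition $\rho^2<4q/r$ gives $q+rk^2-r\rho k\gtrsim(1+k)^2$. By (8), there is a small $\kappa_0>0$ such that $B<0$ on $[0,\kappa_0/h]$ for small $h$.

A zero of $A$ in this interval satisfies $k=q/(rD)+1/R_1$. For $\kappa_0$ small enough, (8) first shows that such a $k$ is bounded. It then gives $k=\rho+q/(rD)+O(h)$.

**High gains.** Theorem 4 and compactness give $A<0$ throughout $[\kappa_0/h,\kappa_1/h]$ for small $h$. The first zero of $B$ lies in this interval. This proves (H), and it places $k_c$ in the low-gain interval. ∎

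## Appendix D. Proof of Theorem 5

**Step 1: the fitted model.** Define $\hat P$ by $\hat P(L)v_1=v_1-\mathbb E[v_1\mid\phi_0]$. We use two standard consequences of the Durbin–Levinson recursion for a process with nonsingular covariances (see Brockwell and Davis, 1991). First, $\hat P$ has no zero in the closed unit disc. Second, $\hat P(1)=\prod_{i=1}^N(1-\varphi_i)$, where the partial autocorrelations satisfy $|\varphi_i|<1$ and $\varphi_1=\operatorname{Corr}(v_0,v_1)$. So $\hat P$ has bounded coefficients, $\hat P(\beta)>0$, and
$$
0<\hat P(1)\lesssim\|v_1-v_0\|^2/\|v\|^2 .
$$

Let $T$ be the companion matrix of $\hat P$ and $\mathbf e$ the first unit vector. Then $\mathbb E[\phi_1\mid\phi_0,\eta_0]=T\phi_0+g\eta_0\mathbf e$, and
$$
a(x):=(I-xT)^{-1}\mathbf e=(1,x,\dots,x^{N-1})^\top/\hat P(x).
$$
The critic for the cost $qv+rDu$ is $(q\mathbf e-rD\mathbf k)^\top(I-\beta T)^{-1}\phi$. With $U(x)=\hat P(x)-gxK(x)$, we obtain
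$$
A=rD+\beta g\,\frac{q-rDK(\beta)}{\hat P(\beta)}=\frac{rD\,U(\beta)+q\beta g}{\hat P(\beta)} .\tag{9}
$$

**Step 2: the return-difference identity.** The critic for the cost $qv^2+ru^2$ is $\phi^\top H\phi$ plus a constant, where $H\succeq0$ solves
$$
H-\beta T^\top HT=q\mathbf e\mathbf e^\top+r\mathbf k\mathbf k^\top .
$$
Its signal gives $B=r\mathbf k-\beta gT^\top H\mathbf e$.

Suppose $B=0$ and put $x'=\beta/x$. Multiply the equation for $H$ by $a(x)^\top$ on the left and $a(x')$ on the right, and use $a(x)=\mathbf e+xTa(x)$:
$$
\frac{q+rK(x)K(x')}{\hat P(x)\hat P(x')}=H_{11}+\frac r{\beta g}\Bigl(\frac{xK(x)}{\hat P(x)}+\frac{x'K(x')}{\hat P(x')}\Bigr).
$$
With $\mu=r+\beta g^2H_{11}\ge r$, this rearranges to
$$
r\,U(x)U(\beta/x)+q\beta g^2=\mu\,\hat P(x)\hat P(\beta/x).\tag{10}
$$

**Step 3: increments are small.** On the circle $|x|=\sqrt\beta$ we have $\beta/x=\bar x$. The left side of (10) is bounded there by Lemma 1(a). The mean of $|\hat P|^2$ over the circle is at least $\hat P(0)^2=1$. Hence $\mu$ is bounded, and $|U|\lesssim|\hat P|$ on this circle.

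Moving to the unit circle changes each polynomial by $O(h)$. Since $U=\hat P-P+1-x$, it follows that
$$
|1-x|\lesssim|\hat P(x)|+|P(x)|+h\qquad(|x|=1).
$$
Take $L^2$ norms with respect to the spectral measure of $v$. Optimality of the predictor gives $\|\hat P(L)v\|\le\|P(L)v\|$. With (7) and $\|v\|^2\le M$, we get $\|v_1-v_0\|\lesssim h$, where constants may now depend on $M$. Step 1 and Lemma 1(c) yield
$$
\hat P(1)\lesssim h^2(1+|k|)^2 .\tag{11}
$$

Suppose the theorem is false. Take a sequence $h\to0$ of policies with $B=0$, $\|v\|^2\le M$ and $A\ge0$. We pass to subsequences freely.

**Step 4: the total gain is bounded.** Suppose $k\to\infty$. Since $hk$ is bounded, (11) lets us assume $\hat P(1)/(gk)\to y<\infty$. Values of $U$ and $\hat P$ at $\beta$ differ from those at $1$ by $O(h)=o(gk)$. Also $U(1)=\hat P(1)-gk$.

Then (9) and $A\ge0$ give $y\ge1$. But (10) at $x=1$, divided by $(gk)^2$, gives $(y-1)^2\ge y^2$, that is, $y\le\frac12$. This is a contradiction.

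So $k\to k_\infty<\infty$ and $\hat P(1)=O(h^2)$. Lemma 1(c) and $\|v\|^2\le M$ give $k_\infty>-D$.

**Step 5: an equation for the limit.** Write
$$
P=gk+(1-x)Q,\qquad \hat P=\hat P(1)+(1-x)\hat Q .
$$
We may assume $Q\to Q_0$ and $\hat Q\to\hat Q_0$. Both limits have constant term $1$ and degree at most $N-1$. Put $\nu=1+\hat Q_0(1)-Q_0(1)$. Then
$$
U(1)/h\to-k_\infty,\qquad U(\beta)/h\to\rho\nu-k_\infty .
$$
The right side of (10) at $x=1$ is $O(h^3)$. Dividing by $h^2$ gives
$$
q=rk_\infty(\rho\nu-k_\infty).\tag{12}
$$
In particular $k_\infty\neq0$. By (9) and (12), $A\ge0$ implies $q(k_\infty+D)/k_\infty\ge0$. Hence $k_\infty>0$.

**Step 6: $\nu\le1$.** Put $\Delta_n=(v_{n+1}-v_n)/h$ and $\zeta_n=z_n-kv_n$. Both are bounded in $L^2$, and $\|\zeta_{n+1}-\zeta_n\|\to0$. Along a subsequence all their covariances with each other and with $\eta$ converge. In the limiting stationary family, $\zeta$ is constant in time, and (7) becomes
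$$
Q_0(L)\Delta_n=\zeta+\eta_n .
$$
Let $\mathcal V$ be the span of $\Delta_{-1},\dots,\Delta_{1-N}$. Before the limit, these variables are functions of $\phi_0$. So both $\eta_0$ and $\hat Q_0(L)\Delta_0$, the limit of the prediction error $\hat P(L)v_1/h$, are orthogonal to $\mathcal V$. Therefore
$$
\hat\zeta:=(Q_0-\hat Q_0)(L)\Delta_0\in\mathcal V
$$
is the orthogonal projection of $\zeta$ onto $\mathcal V$.

The covariance $\chi=\mathbb E[\zeta\Delta_n]$ does not depend on $n$. Pairing the last two displays with $\zeta$ gives
$$
Q_0(1)\,\chi=\|\zeta\|^2,\qquad \bigl(Q_0(1)-\hat Q_0(1)\bigr)\chi=\|\hat\zeta\|^2 .
$$
Lemma 1(a) gives $Q_0(1)\ge0$. If $\hat\zeta\ne0$, then $\zeta\neq0$, so $\chi>0$ and $\hat Q_0(1)<Q_0(1)$.

If $\hat\zeta=0$, then $\hat Q_0=Q_0$, because the $\Delta_n$ are linearly independent. Indeed $\mathbb E[\eta_n\Delta_n]=s$, while $\eta_n$ is orthogonal to earlier increments. In both cases $\nu\le1$.

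Finally, (12) gives $q\le rk_\infty(\rho-k_\infty)\le r\rho^2/4$. This contradicts $\rho^2<4q/r$. ∎

## Appendix E. Assumptions ledger

| statement | scope | status |
|---|---|---|
| Proposition 1, Corollary 1 | any $N$ and $\lambda$; finite $h$ | proven |
| Theorem 1 (test) | $N=1$, $\lambda=0$; finite $h$ | proven |
| Theorem 2 (divergence) | $N=1$; condition (H) | proven |
| Theorem 3 (condition (H)) | $N=1$, fixed $\lambda<1$, $\rho^2<4q/r$; small $h$ | proven |
| (H) at the default instance | $\lambda=0$, $h=0.05$ | uses Gözel's numerical root |
| Theorem 4 (information law) | fixed $N$ and $\lambda<1$; high-gain limit | proven |
| Theorem 5 (all rest points) | fixed $N$, $\lambda=0$, $\rho^2<4q/r$, bounded variance; small $h$ | proven |
| runaway explains the deep runs | PPO at $\lambda=0.9$ | untested hypothesis |
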